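# Stable and Jointly Complete Graph Representations with Laplacian Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. encode the Laplacian eigenspaces of a graph one at a time, and prove a Hölder-1/2 stability bound for a smoothed version of this encoding. Encoding eigenspaces separately is now known to lose information, while the known efficient complete methods come with no stability bound. For every $m$, we construct a **1-Lipschitz** representation that is computable on every weighted graph in time $2^{O(m^2)}$ times a polynomial, and that satisfies a converse of stability. If two $n$-node graphs have representations at distance $\varepsilon$, then after perturbations of size $\mathrm{poly}(n)\,\varepsilon$ they are cospectral, and **one** node permutation aligns **all** their eigenspaces of dimension at most $m$. No eigengap is assumed. In particular, the representation determines graph distance up to a polynomial factor at every scale below the $m$-step eigengap. A polynomial factor is unavoidable, and the power of the eigengap is optimal unless graph isomorphism is in P.

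## 1 Introduction

Laplacian eigenvectors are widely used as node features in graph neural networks (GNNs). An encoding of them should be **stable**, so that nearby graphs receive nearby features. It should be **complete**, so that it forgets only the node order and the choice of eigenbases. It should also be **efficient**.

Zhou et al. [1] pursue these goals with two constructions. Vanilla OGE-Aug applies an invariant point cloud network to each eigenspace. It is claimed to be universal, at a cost governed by the largest eigenvalue multiplicity, but it is unstable. OGE-Aug replaces eigenspaces by smooth spectral windows. Its stability theorem [1, Proposition 4.3] has exponent $1/2$ and needs a window width tuned to the two graphs being compared. With a universal encoder, its stated cost is $n\exp(\tilde O(n))$.

Hordan et al. [2] have since shown that Vanilla OGE-Aug is incomplete even when all eigenvalues are simple. So is every level of the Weisfeiler–Leman hierarchy [3]. The PRiSM canonicalization [3] is complete for simple eigenvalues, but it has no stability guarantee, and its extension to repeated eigenvalues is heuristic. To our knowledge, no method was known to have all three properties, even for simple spectra. We therefore ask:

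> *How much of an eigendecomposition can be recovered from a stable representation computed in polynomial time?*

Our contributions are as follows.

- We construct a **joint eigenspace augmentation (JE-Aug)**. For each fixed $m$, it is 1-Lipschitz and polynomial-time computable on all weighted graphs. It jointly determines all eigenspaces of dimension at most $m$, with linear backward error, however degenerate the rest of the spectrum is (Theorem 4.2).
- We deduce a **two-sided stability bound** below the $m$-step eigengap (Corollary 4.3). A variant is stable and **universal**, at a cost governed by the multiplicities of its input (Corollary 4.4).
- We show that both losses in the two-sided bound are necessary, one of them under the assumption that graph isomorphism is not in P (Proposition 4.5).

## 2 Preliminaries

An *input* is a pair $w=(L,X)$, where $L\in\mathbb R^{n\times n}$ is symmetric, $n\ge2$, and $X\in\mathbb R^{n\times d}$ holds node features. This includes all weighted Laplacians. We view $w$ as a vector with $N=n^2+nd$ entries and Euclidean norm $\|w\|$. For a permutation matrix $P$, put
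$$P\cdot w=(PLP^T,PX),\qquad \operatorname{dist}(w,w')=\min_P\|w-P\cdot w'\|.$$
For rational $w$, let $\langle w\rangle$ be its bit size.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, and $\mu(L)$ their largest multiplicity. The *$m$-step eigengap* is
$$\gamma_m(L)=\min_i(\lambda_{i+m}-\lambda_i),$$
with $\gamma_m=\infty$ for $m\ge n$. Thus $\gamma_m(L)>0$ exactly when $\mu(L)\le m$.

We use Weyl's inequality $|\lambda_i-\lambda_i'|\le\|L-L'\|_2$. We also use the classical bound, for $J$-Lipschitz $g$,
$$\|g(L)-g(L')\|_F^2=\sum_{a,b}\big(g(\lambda_a)-g(\lambda_b')\big)^2\langle v_a,v_b'\rangle^2\le J^2\|L-L'\|_F^2,\tag{1}$$
where $(v_a)$ and $(v'_b)$ are orthonormal eigenbases.

All algorithms are deterministic. We use standard polynomial-time routines for permutation groups [4], and for exact linear algebra and comparison in real number fields of degree at most $n$.

## 3 Joint representation of Laplacian eigenspaces

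The universality argument in [1] assumes a map $f$ such that $f(V)=Pf(V')$ exactly when $V=PV'Q$ for some orthogonal $Q$. This assumption cannot be met. Take $V=\frac12(1,1,-1,-1)^T$. The permutations sending $V$ to $\pm V$ act transitively, so $f(V)$ is constant. Then $f(V)$ is also fixed by the transposition $(2\,3)$, which does not send $V$ to $\pm V$.

What must be retained is a permutation common to the different eigenspaces.

**Definition 3.1 ($m$-equivalence).** We write $w\sim_m w'$ *via $P$* if $L$ and $L'$ are cospectral, $X=PX'$, and $P$ maps the $\lambda$-eigenspace of $L'$ onto that of $L$ for every eigenvalue $\lambda$ of multiplicity at most $m$.

If $\mu(L)\le m$, this says that $w=P\cdot w'$. Our algorithmic tool treats many low-dimensional point clouds on the same nodes at once.

**Proposition 3.2 (Joint canonical form).** *Let $\Gamma_1,\dots,\Gamma_t$ be positive semidefinite matrices of rank at most $m$, indexed by $n$ colored nodes. Suppose each has entries in a given real number field of degree at most $n$. In time $2^{O(m^2)}$ times a polynomial in the input size, one can compute a relabeling of these data whose result does not depend on the original node order.*

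The proof is in Appendix A. Applied to the eigenprojections of $L$, this would give a complete invariant for $\sim_m$, but a discontinuous one. To obtain stability, we need an invariant that stays fixed while the weights vary.

**Definition 3.3 (Pattern).** A *pattern* $p$ is an input whose set of entries is $\{1,\dots,k\}$ for some $k$. The positions holding $i$ form its *$i$-th cluster*. For $y\in\mathbb R^k$, the input $y\circ p$ is obtained by replacing each entry $i$ by $y_i$.

**Proposition 3.4 (One token for all weights).** *There is a permutation-invariant bit string $\tau_m(p)$, of length $N^{O(1)}$ and computable in time $2^{O(m^2)}N^{O(1)}$, with the following property. If $\tau_m(p)=\tau_m(p')$, then $p,p'$ have the same sequence of cluster sizes, and there is a $P$ such that*
$$y\circ p\ \sim_m\ y\circ p'\quad\text{via }P,\qquad\text{for every }y.$$
*The same holds for tokens $\tau_m(p,v)$ of patterns with a marked node $v$, with $P$ matching the marked nodes.*

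*Proof.* Let $A_i$ be the symmetric 0–1 matrix of the $i$-th cluster in the matrix part of $p$. Let $\mathcal A$ be the real algebra generated by $I,A_1,\dots,A_k$.

*Spectra.* Build a basis of $\mathcal A$ by breadth-first search. Start from $I$, and keep a word $A_iW$, where $W$ has been kept, whenever it is independent of the words kept so far. There are at most $n^2$ basis words, each of length less than $n^2$. Record these words, their traces, and the expansion of each $A_iW$ in the basis. This table has polynomial size and determines the trace of every word. Hence it determines the spectrum of $\sum_i y_iA_i$ for every $y$.

*Minimal projections.* Start with $M=0$. Search in a fixed order for a basis word $W$ and an integer $1\le c\le n^2$ such that $M+c(W+W^T)$ has more distinct eigenvalues than $M$. If one is found, update $M$ and repeat. There are fewer than $n$ updates.

We claim that the eigenprojections $E_1,E_2,\dots$ of the final $M$, ordered by eigenvalue, are minimal orthogonal projections of $\mathcal A$. Otherwise some $E_j(W+W^T)E_j$ is not a multiple of $E_j$. Let $M$ have $a<n$ distinct eigenvalues. By first-order perturbation theory, $M_c=M+c(W+W^T)$ has more than $a$ for small $c>0$. Having more than $a$ distinct eigenvalues is equivalent to the nonvanishing of the Gram determinant of $I,M_c,\dots,M_c^a$. This is a polynomial in $c$ of degree at most $a(a+1)<n^2$, so the search would have succeeded.

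The algebra $\mathcal A$ is closed under transposition, so it is a direct sum of simple algebras. Within one summand, all minimal projections have equal rank. Therefore
$$\Pi=\sum_{j:\ \operatorname{rank}E_j\le m}E_j$$
is the identity element of a sum of summands, and is central in $\mathcal A$. Every projection in $\mathcal A$ is a sum of minimal ones. Hence every projection in $\mathcal A$ of rank at most $m$ has its range inside that of $\Pi$.

*The token.* For all $i$, and all $j$ with $\operatorname{rank}E_j\le m$, list the matrices
$$E_j,\qquad \Gamma_{ij}^{\pm}=(I\pm A_i)E_j(I\pm A_i).$$
Each is positive semidefinite of rank at most $m$, with entries in the field generated by one eigenvalue of $M$. Color each node by its row in the feature part of $p$, and by whether it is marked. The token consists of the cluster sizes, the table, and the canonical form of this list from Proposition 3.2. Every step commutes with node permutations, so the token is invariant.

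Suppose two tokens agree, and relabel $p'$ so that the two lists and colorings coincide. Then $\Pi=\Pi'$. Moreover,
$$\sum_j(\Gamma_{ij}^+-\Gamma_{ij}^-)=2(A_i\Pi+\Pi A_i)=4A_i\Pi,$$
so $A_i\Pi=A_i'\Pi$ for all $i$.

Fix $y$. The matrices $L=\sum y_iA_i$ and $L'=\sum y_iA_i'$ agree on the range of $\Pi$. Every eigenspace of $L$ of dimension at most $m$ lies in this range, so it is contained in the corresponding eigenspace of $L'$. The tables show that $L$ and $L'$ are cospectral, so these eigenspaces are equal. The features agree because the colors do. ∎

We write $m(p)=\max_j\operatorname{rank}E_j$. This number is invariant and computable in polynomial time, and $\tau_n(p)$ can be computed in time $2^{O(m(p)^2)}N^{O(1)}$. Splitting eigenprojections into minimal ones also gives
$$m(p)\le\mu(L)\qquad\text{for every symmetric }L\in\mathcal A.\tag{2}$$

## 4 Making the representation stable

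We first turn tokens into nearly orthogonal vectors, following DeVore [5]. Pad all tokens injectively to a common length $\ell=N^{O(1)}$. Put $b=\lceil\sqrt{4N\ell}\,\rceil$, and take a prime $q\in[b^2,2b^2]$. Read a token $\tau$ as the coefficients of a polynomial $f_\tau$ over $\mathbb F_q$. Let $h(\tau)\in\mathbb R^{b^2\times q}$ have entry $1/b$ at each position $(a,f_\tau(a))$, $0\le a<b^2$, and zero elsewhere.

These are unit vectors with pairwise inner products in $[0,1/(4N)]$. By Gershgorin's theorem, any combination of at most $2N$ of them satisfies
$$\tfrac12\sum_\tau a_\tau^2\le\Big\|\sum_\tau a_\tau h(\tau)\Big\|^2\le\tfrac32\sum_\tau a_\tau^2.\tag{3}$$

Let $\operatorname{sort}(w)$ list the $N$ entries of $w$ in increasing order. For $s\ge0$, cut this list wherever consecutive entries differ by more than $s$. Replacing each entry by the index of its piece gives a pattern $p_s(w)$. As $s$ varies, at most $N$ patterns occur.

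**Definition 4.1 (JE-Aug).** Let the cutoff $\eta(p)$ be $0$ for the one-cluster pattern and $\infty$ for all others. Put
$$F(w)=\int_0^\infty \mathbf 1\big[s<\eta(p_s(w))\big]\,h\big(\tau_m(p_s(w))\big)\,ds,\qquad r(w)=\tfrac15\operatorname{concat}[\operatorname{sort}(w),F(w)].$$
Define $r_v(w)$ in the same way from the tokens $\tau_m(p_s(w),v)$. The *joint eigenspace augmentation* $Z(w)$ is the matrix whose row $v$ is $\operatorname{concat}[r(w),r_v(w)]/\sqrt{2n}$.

OGE-Aug smooths across nearby eigenvalues. JE-Aug smooths across nearby matrix entries, at all scales at once, so it has no window width to choose.

**Theorem 4.2 (Stability and completeness of JE-Aug).** *For every $m\ge1$, the map $r$ is permutation invariant, $Z$ is permutation equivariant, and the following hold for all inputs $w,w'$.*

*(i) **Stability.** For every permutation matrix $P$,*
$$\|r(w)-r(w')\|\le\operatorname{dist}(w,w'),\qquad \|Z(w)-PZ(w')\|_F\le\|w-P\cdot w'\|.$$

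*(ii) **Completeness.** There are inputs $\tilde w\sim_m\tilde w'$ with*
$$\|w-\tilde w\|+\|w'-\tilde w'\|\le15N^2\,\|r(w)-r(w')\|.$$
*For any nodes $v,v'$, the same holds with $\|r_v(w)-r_{v'}(w')\|$ on the right, via a permutation sending $v'$ to $v$.*

*(iii) **Efficiency.** The output dimension is $N^{O(1)}$. For rational $w$, the vectors $r(w)$ and $r_v(w)$ are computed exactly in time $2^{O(m^2)}\langle w\rangle^{O(1)}$.*

*Proof.* The integral is a sum of fewer than $N$ terms, so the symmetry claims and (iii) follow from Proposition 3.4. We treat $r$ below. The arguments for $r_v$ are identical.

(i) We allow any invariant cutoff $\eta\ge0$ that vanishes on the one-cluster pattern. First suppose that one permutation sorts the entries of both $w$ and $w'$, and that one permutation sorts both their lists of $N-1$ consecutive gaps. Write the sorted gaps of $w$ as $g_1\le\dots\le g_{N-1}$, put $g_0=0$, and define $g'$ likewise. Each gap is a difference of consecutive entries, so $\|g-g'\|\le2\|w-w'\|$.

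For $g_{j-1}\le s<g_j$, the pattern $p_s(w)$ is obtained by cutting at the last $N-j$ gaps in the common order. Call it $p^j$. The same pattern is $p_s(w')$ for $g'_{j-1}\le s<g'_j$. Omitting indices for which both intervals are empty, we have
$$F(w)=\sum_ja_j\,h(\tau_m(p^j)),\qquad a_j=\min\{g_j,\eta(p^j)\}-\min\{g_{j-1},\eta(p^j)\},$$
and likewise for $w'$. Hence $\|a-a'\|\le2\|g-g'\|\le4\|w-w'\|$.

The $p^j$ have different numbers of clusters, so their tokens are distinct. By (3), $\|F(w)-F(w')\|^2\le24\|w-w'\|^2$. Adding the sorted part gives $\|r(w)-r(w')\|\le\|w-w'\|$.

Any line segment splits into finitely many pieces on which both orders are fixed. So $r$, and likewise each $r_v$, is 1-Lipschitz everywhere. Apply this to $w$ and $P\cdot w'$, and sum over rows to obtain the bound for $Z$.

(ii) Put $\varepsilon=\|r(w)-r(w')\|$. Let $s$ be the least threshold at which $p=p_s(w)$ has the same token as some pattern $p'$ of $w'$. It exists because $p_s$ is a right-continuous step function and both inputs eventually have the one-cluster pattern.

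The thresholds below $s$ contribute at most $N$ tokens to $F(w)$. Their coefficients sum to $s$, and none of them occurs in $F(w')$. By (3) and the Cauchy–Schwarz inequality,
$$5\varepsilon\ge\|F(w)-F(w')\|\ge s/\sqrt{2N}.\tag{4}$$

Let $y_i$ be the least entry of $w$ in the $i$-th cluster of $p$. Put $\tilde w=y\circ p$ and $\tilde w'=y\circ p'$. Proposition 3.4 gives $\tilde w\sim_m\tilde w'$. Entries of $w$ in one cluster differ by at most $Ns$, so
$$\|w-\tilde w\|\le N^{3/2}s\le5\sqrt2\,N^2\varepsilon.$$
The cluster sizes agree, so $\operatorname{sort}(\tilde w')=\operatorname{sort}(\tilde w)$. A common permutation sorts $w'$ and $\tilde w'$, and the same is true of $w$ and $\tilde w$. Therefore
$$\|w'-\tilde w'\|=\|\operatorname{sort}(w')-\operatorname{sort}(\tilde w)\|\le5\varepsilon+\|w-\tilde w\|.\tag{5}$$
Finally, $10\sqrt2N^2+5\le15N^2$ because $N\ge4$. ∎

The perturbed matrices in (ii) are symmetric but need not be Laplacians. The next statement concerns only the original inputs.

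**Corollary 4.3.** *Put $\varepsilon=\|r(w)-r(w')\|$ and $\bar\varepsilon=15N^2\varepsilon$.*

*(a) We have*
$$\frac{\min\{\operatorname{dist}(w,w'),\gamma_m(L)\}}{30N^2}\le\varepsilon\le\operatorname{dist}(w,w').$$

*(b) There is one $P$ such that $\|g(L)-Pg(L')P^T\|_F\le J\bar\varepsilon$ for every $J$-Lipschitz filter $g$ with the following property: whenever $g(t)\ne0$, at most $m$ eigenvalues of $L$, counted with multiplicity, lie within $\bar\varepsilon$ of $t$.*

*(c) If $w,w'$ have integer entries and $w\not\sim_m w'$, then $\varepsilon\ge1/(8\sqrt N)$.*

*Proof.* Take $\tilde w\sim_m\tilde w'$ via $P$ as constructed above.

(a) If $30N^2\varepsilon<\gamma_m(L)$, Weyl's inequality gives $\gamma_m(\tilde L)>0$. Then $\tilde w=P\cdot\tilde w'$, so $\operatorname{dist}(w,w')\le\bar\varepsilon$.

(b) By Weyl's inequality, every eigenvalue of $\tilde L$ at which $g$ is nonzero has multiplicity at most $m$. Hence $g(\tilde L)=Pg(\tilde L')P^T$. Now apply (1) twice.

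(c) If $\varepsilon<1/(8\sqrt N)$, then (4) gives $s<1$, so $\tilde w=w$. By (5), the integer vectors $w'$ and $\tilde w'$ are at distance less than 1, so they are equal. ∎

Part (b) covers every Lipschitz window of OGE-Aug that, enlarged by $\bar\varepsilon$, contains at most $m$ eigenvalues. All these windows are aligned by the same permutation. Part (c) gives unweighted graphs a margin that does not depend on any eigengap.

A different cutoff gives a single representation with the properties sought in [1].

**Corollary 4.4 (A stable universal representation).** *In Definition 4.1, take $m=n$, and take $\eta(p)=2^{-2^{m(p)^2}}$ for patterns with at least two clusters. Then Theorem 4.2(i) holds, and $r(w)=r(w')$ if and only if $\operatorname{dist}(w,w')=0$. For rational $w$, the running time is $2^{O(\mu(L)^2)}\langle w\rangle^{O(1)}$.*

*Proof.* Stability was proved for arbitrary cutoffs. Suppose $r(w)=r(w')$. If all entries of $w$ are equal, the sorted parts give $w=w'$. Otherwise the token of $p_0(w)$ has a positive coefficient, so by (3) it also occurs for $w'$. The proof of (ii), with $s=\varepsilon=0$, gives $w\sim_n w'$.

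For the running time, a pattern needs a token only if the first threshold $s$ at which it occurs is below its cutoff. If $s=0$, then $L\in\mathcal A$, and (2) gives $m(p)\le\mu(L)$. If $s>0$, then $s$ is a difference of two entries, so $s\ge2^{-\langle w\rangle}$. We may thus discard the pattern unless $2^{m(p)^2}\le\langle w\rangle$. In that case its cutoff and token are computed in polynomial time. ∎

This variant separates highly degenerate graphs by very small margins. The quantitative guarantees are those of Theorem 4.2. We next show that neither loss in Corollary 4.3(a) can be removed, even for $m=1$.

**Proposition 4.5 (Limits of stable representations).** *Let $r$ be any family of invariant 1-Lipschitz maps into Euclidean spaces.*

*(i) Suppose $r$ is polynomial-time computable and, for constants $c$ and $0<\alpha<1$, always satisfies*
$$\|r(L)-r(L')\|\ge n^{-c}\min\{\operatorname{dist}(L,L'),\gamma_1(L)^\alpha\}.$$
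*Then graph isomorphism is in P.*

*(ii) For $d=1$ and infinitely many $n$, there are inputs with $0<\operatorname{dist}(w,w')<\gamma_1(L)$ and*
$$\|r(w)-r(w')\|\le O(n^{-1/2})\operatorname{dist}(w,w').$$

The proof is in Appendix B.

## 5 Related works

**Spectral positional encodings.** PEG [6], SPE [7] and OGE-Aug [1] have upper stability bounds, without a converse. Many spectral invariant architectures are bounded by 3-WL [8], and so are incomplete on simple spectra [2, 3]. The closest complete method is PRiSM [3], which canonicalizes any number of eigenvectors with simple eigenvalues. Theorem 4.2 adds repeated eigenvalues, a global Lipschitz bound and a quantitative converse.

**Exact isomorphism algorithms.** Babai, Grigoryev and Mount [9] test isomorphism in polynomial time for bounded eigenvalue multiplicity. Evdokimov and Ponomarenko give fixed-parameter algorithms for this problem and for a single low-dimensional point set [10, 11]. These algorithms say nothing about inputs that are only nearly isomorphic. We do not claim to improve their dependence on the parameter.

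Appendix A borrows several ideas from this literature: labeling cosets [12, 13], the use of Jordan's theorem [10, 11], closest-pair packing arguments [14], and dynamic programming over coordinates [15].

**Bi-Lipschitz invariants.** Sorting gives bi-Lipschitz embeddings of point sets [16]. Max filtering gives them for every finite group (see [17]), but evaluating a max filter on a weighted graph is a quadratic assignment problem. Continuous mixtures of discrete canonical choices appear as weighted frames in [18]. Our integral over thresholds is in the same spirit, and is modeled on the Lovász extension of a set function. Proposition 4.5(ii) adapts the Fourier argument of Khot and Naor [19], using Cai–Fürer–Immerman-type gadgets.

## 6 Conclusion

For every fixed $m$, a Lipschitz representation computed in polynomial time can jointly retain all eigenspaces of dimension at most $m$, with no assumption on the graph. Our results are theoretical. JE-Aug is a fixed feature map of large polynomial dimension, and we report no experiments. For a bounded positive number of node features, the best factor in Corollary 4.3(a) lies between order $\sqrt n$ and order $n^4$. We leave its value open.

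## References

1. J. Zhou, C. Zhou, X. Wang, P. Li, M. Zhang. Towards stable, globally expressive graph representations with Laplacian eigenvectors. KDD 2026. arXiv:2410.09737.
2. S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530.
3. S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446.
4. Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
5. R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
6. H. Wang, H. Yin, M. Zhang, P. Li. Equivariant and stable positional encoding for more powerful graph neural networks. ICLR 2022.
7. Y. Huang et al. On the stability of expressive positional encodings for graphs. ICLR 2024.
8. B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. ICML 2024.
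9. L. Babai, D. Grigoryev, D. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC 1982.
10. S. Evdokimov, I. Ponomarenko. Isomorphism of coloured graphs with slowly increasing multiplicity of Jordan blocks. *Combinatorica* 19, 1999.
11. S. Evdokimov, I. Ponomarenko. On the geometric graph isomorphism problem. *J. Pure Appl. Algebra*, 1997.
12. L. Babai, E. Luks. Canonical labeling of graphs. STOC 1983.
13. P. Schweitzer, D. Wiebking. A unifying method for the design of algorithms canonizing combinatorial objects. STOC 2019.
14. P. Brass, C. Knauer. Testing the congruence of $d$-dimensional point sets. SoCG 2000.
15. V. Arvind, B. Das, J. Köbler, S. Toda. Colored hypergraph isomorphism is fixed parameter tractable. *Algorithmica*, 2015.
16. R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.
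17. B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
18. N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.
19. S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
20. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
21. R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

## A Proof of Proposition 3.2

We begin with two known facts.

**Lemma A.1 (Bieberbach–Frobenius).** *In a finite group of orthogonal matrices, any two elements $a,b$ with $\|a-I\|_2,\|b-I\|_2<1/2$ commute.*

*Proof.* Put $b_0=b$ and $b_{i+1}=ab_ia^{-1}b_i^{-1}$. Then $\|b_{i+1}-I\|_2\le2\|a-I\|_2\|b_i-I\|_2$, so by finiteness some $b_i$ equals $I$.

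If $a$ commutes with $b_{i+1}$, it commutes with $b_iab_i^{-1}$. Each complex eigenprojection $E$ of $a$ then commutes with $b_iEb_i^{-1}$. These two projections differ by less than 1 in norm, so they are equal. Hence $a$ commutes with $b_i$, and downward induction finishes the proof. ∎

**Lemma A.2 ([20, Lemma 3.1]).** *The real $m\times m$ matrices of rank at most $k$ and Frobenius norm 1 have a $1/3$-net, in Frobenius norm, of size at most $27^{(2m+1)k}$.*

A *labeling* of a set $U$ is a bijection $\pi:\{1,\dots,|U|\}\to U$. It pulls data on $U$ back to data on the labels. A *coset* is a set $\Lambda=\pi H$, where $H$ is a permutation group on the labels, stored by generators. A coset is *tight* if all its members give the same pull-back of the colors and of every $\Gamma_j$ restricted to $U$. Two elements are *twins* for a Gram matrix if their rows agree, that is, if they represent the same vector.

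A construction is *natural* if it commutes with renaming the nodes. It suffices to construct a tight coset on all nodes naturally, since its pull-back is then a canonical form. Renaming changes neither $H$ nor a pull-back that is constant on $\Lambda$. We always present $H$ by the lexicographically least coset representatives along its point stabilizer chain. These depend only on $H$ and are computable in polynomial time. Thus any deterministic choice based on $H$ and constant pull-backs is natural.

Suppose some object has a constant pull-back on each of several cosets of $U$. To *merge* them, keep those with the lexicographically least pull-back, and take the smallest coset containing them. This is natural and takes polynomial time. The pull-back stays constant, because all labelings with a given pull-back form a coset.

Below, "compute" means compute naturally, in time $2^{O(m^2)}$ times a polynomial.

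**Lemma A.3 (An abelian subgroup).** *Let $\Gamma$ be a Gram matrix of rank at most $2m$ with constant pull-back on $\pi H$. One can compute $H_0\le H$, of index at most $5^{4m^2}$, that acts on the twin classes of labels as an abelian group.*

*Proof.* The group $H$ acts orthogonally on the range of the pulled-back matrix. This action has the same kernel as the action on twin classes. Start with $H_0$ equal to that kernel, and enumerate its cosets by breadth-first search.

If more than $5^{4m^2}$ cosets appear, a volume bound gives two representatives $g,g'$ whose actions on the range are at operator distance less than $1/2$. Add $g^{-1}g'$ to $H_0$ and restart. Each restart at least doubles $|H_0|$, so there are polynomially many. By Lemma A.1, the added generators commute modulo the kernel. ∎

**Lemma A.4 (Reduction).** *In the setting of Lemma A.3, let $\mathcal Y$ be a given set of arrays on $U\times U$ whose entries depend only on the twin classes of their two indices. One can compute a subcoset of $\pi H$ on which the set $\mathcal Y$ has constant pull-back.*

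*Proof.* We treat each subcoset $\pi'H_0$ separately and merge the results.

First consider one array $Y$ and any subcoset of $\pi'H_0$. Go through the $H_0$-orbits on pairs of twin classes in a fixed order. A transitive abelian group acts regularly, so on each orbit there are at most $|U|^2$ actions to try. Keep the labelings that minimize the pull-back of $Y$ on that orbit, and continue. This finds, in polynomial time, the coset of all labelings that minimize the pull-back of $Y$ in this order.

Now group the arrays of $\mathcal Y$ into classes by their minimum over $\pi'H_0$, and process the classes in increasing order. The pull-backs of arrays in one class lie in one $H_0$-orbit. Since the action is abelian, they have equal stabilizers.

For each $Y$ in the class, compute its minimizers within the current subcoset. On the resulting coset, every array of the class has constant pull-back. Merge these cosets with respect to the class, viewed as a set, and move on to the next class. ∎

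**Lemma A.5 (Joining).** *From an ordered pair of tight cosets on $U_1$ and $U_2$, one can compute a tight coset on $U_1\sqcup U_2$. Common elements are duplicated, together with their vectors and colors.*

*Proof.* Start with all concatenations of labelings from the two cosets. For each $j$ in turn, the block-diagonal matrix $\Gamma_j|_{U_1}\oplus\Gamma_j|_{U_2}$ has rank at most $2m$ and constant pull-back. Its twins represent equal vectors for $\Gamma_j$. Apply Lemma A.4 to it, with $\mathcal Y$ consisting of the full matrix $\Gamma_j$ on $U_1\sqcup U_2$. ∎

**Lemma A.6 (One point cloud).** *Given the Gram matrix of a set $S$ of at most $n$ distinct points in $\mathbb R^m$, one can compute a coset on $S$ that is tight for this matrix.*

*Proof.* We maintain a nonempty family $\mathcal F$ of distinct subspaces of equal dimension, each spanned by points of $S$. Each $V\in\mathcal F$ carries a tight coset on $S\cap V$. We start with the zero subspace and stop at $\operatorname{span}S$. In each round we select ordered pairs of subsets of $S$.

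- If $\mathcal F=\{V\}$, select $(S\cap V,\{x\})$ for every $x\in S\setminus V$.
- Otherwise, let $\Pi_V$ denote the orthogonal projection onto $V$. Select the pairs $(S\cap V,S\cap V')$, with $V\ne V'$ in $\mathcal F$, that minimize $\|\Pi_V-\Pi_{V'}\|_F$ and, subject to this, minimize $e=\dim(V+V')-\dim V$.

For each selected pair, join the two cosets. This gives a tight coset on a list $U$ spanning a larger subspace $V^+$. Apply Lemma A.4 to the arrays $(u,u')\mapsto\langle x,u\rangle$, for $x\in S\cap V^+$.

Each remaining labeling of $U$ induces a labeling of $S\cap V^+$, by sorting the pull-backs of these distinct arrays. The induced labelings form a coset, since the set of pull-backs is constant. The coset is tight, since inner products within $V^+$ are determined by inner products with $U$ and the Gram matrix of $U$. Merge the cosets obtained for the same $V^+$. The subspaces $V^+$ form the next family.

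It remains to bound $|\mathcal F|$. After a round of the first kind, it is at most $n$. In a round of the second kind, fix $V$ and let $\delta$ be the minimum distance. For its selected partners $V'$, the matrices $(\Pi_{V'}-\Pi_V)/\delta$ have Frobenius norm 1 and pairwise distances at least 1. They vanish on $V\cap V'$ and on $(V+V')^\perp$, so they have rank at most $2e$. By Lemma A.2, there are $2^{O(em)}$ partners.

The increments $e$ sum to at most $m$. Hence every family, and every set of selected pairs, has size at most $n\,2^{O(m^2)}$. All ranks and squared distances used here are computed from the Gram matrix, within its number field. ∎

*Proof of Proposition 3.2.* Call a maximal set of nodes that are twins for each of $\Gamma_1,\dots,\Gamma_j$ a *level-$j$ class*. The only level-0 class is the set of all nodes. We compute a tight coset on every class, for $j=t,t-1,\dots,0$. On a level-$t$ class, take all labelings that sort the colors.

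Let $U$ be a level-$(j-1)$ class. Its level-$j$ subclasses are distinct points for $\Gamma_j$. Apply Lemma A.6 to this point set, and then Lemma A.3, obtaining $\pi H$ and an abelian subgroup $H_0$.

Fix a subcoset $\pi'H_0$ and an $H_0$-orbit $O$ of labels. All members of the subcoset map $O$ onto the same collection of subclasses. Since $H_0$ acts regularly on $O$, they order this collection in only $|O|$ ways. For each such order, join the tight cosets of the subclasses one after another, and merge the $|O|$ results.

Next, join the cosets obtained for the different orbits, in the order of their least labels. This gives a tight coset on $U$. Finally, merge over the subcosets $\pi'H_0$.

There are at most $n(t+1)$ classes. Each is processed once, using $2^{O(m^2)}n^{O(1)}$ of the operations above. This proves the time bound. ∎

## B Proof of Proposition 4.5

(i) Let $G,G'$ be simple graphs on $n$ nodes, and put $t=n^{-C}$ for a large integer constant $C$. Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of the Laplacian $L_G$, sorted by eigenvalue. All eigengaps of $L_G+t\sum_i i\,v_iv_i^T$ are at least $t$. By approximating the eigenbasis, we find in polynomial time a rational symmetric $L$ with
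$$\gamma_1(L)\ge t/2,\qquad \|L-L_G\|_F\le n^2t.$$

If $G\cong G'$, then $\|r(L)-r(L_{G'})\|\le n^2t$. Otherwise $\operatorname{dist}(L,L_{G'})\ge1/2$, so
$$\|r(L)-r(L_{G'})\|\ge n^{-c}\min\{1/2,(t/2)^\alpha\}.$$
Since $\alpha<1$, this exceeds $n^2t$ when $C$ is large enough. Thus two evaluations of $r$ decide isomorphism.

(ii) By Gallager [21], there is $c_0>0$ such that, for infinitely many $q$, some code $D\subseteq\mathbb F_2^q$ has minimum distance at least $c_0q$ and is defined by $q/2$ parity checks, with each bit in three checks.

For each check $i$, create two nodes $(i,\beta)$, $\beta\in\mathbb F_2$. For each bit $j$, create eight nodes $(j,\sigma)$, where $\sigma$ assigns a value $\sigma_i\in\mathbb F_2$ to each of its three checks. Thus $n=9q$. An element $z$ of $H=\mathbb F_2^{q/2}$ acts by adding $z_i$ to $\beta$ and to $\sigma_i$.

Consider the linear space of symmetric $H$-invariant matrices. It contains a matrix with simple spectrum, because commuting symmetric involutions are simultaneously diagonalizable. It also contains a matrix whose automorphism group is exactly $H$: connect $(j,\sigma)$ to each $(i,\sigma_i)$, and give every check and every bit its own diagonal value. Both properties are generic in this space, so some $L$ has both.

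For $x\in\mathbb F_2^q$, let $w_x=(L,X_x)$, where $X_x$ equals $t(-1)^{x_j+\sum_i\sigma_i}$ at $(j,\sigma)$ and zero elsewhere. The action of $H$ translates $x$ by the elements of $D^\perp$. For small enough $t>0$, optimal permutations are automorphisms of $L$. Hence
$$\operatorname{dist}(w_x,w_{x'})^2=32t^2\,d_{\mathrm{Ham}}(x+x',D^\perp)<\gamma_1(L)^2.$$
Since $|D^\perp|\le2^{q/2}$, counting Hamming balls shows that the mean of this squared distance over independent uniform $x,x'$ is $\Omega(qt^2)$.

The function $\varphi(x)=r(w_x)$ is $D^\perp$-periodic, so its Fourier coefficients are supported on $D$. Every nonzero frequency therefore has weight at least $c_0q$. Parseval's identity and stability give
$$\mathbb E\|\varphi(x)-\varphi(x')\|^2\le\frac1{2c_0q}\sum_{j=1}^q\mathbb E\|\varphi(x)-\varphi(x+e_j)\|^2\le\frac{16t^2}{c_0}.$$
Comparing the two means yields the required pair. ∎
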